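# On latent dimension and order of convergence in latent dynamics models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence estimate of Farenga, Fresca, Brivio and Manzoni for *latent dynamics models* (LDMs) can be improved by the choice of the model. That estimate gives the decoded solution the order of the Runge–Kutta scheme used in the latent space. We show that *hidden* latent directions, which never reach the output, can raise this order. Consider a smooth LDM with a latent trajectory that stays bounded for all future times, has at most $k$ hidden directions, and is decoded into a curve of infinite length, such as a nonconstant periodic solution. We prove that forward Euler has decoded order at most $k+1$, if the order is also required for perturbed latent states. For autonomous polynomial latent fields, every explicit Runge–Kutta scheme obeys a finite barrier of this kind. Conversely, a smooth autonomous or time-periodic system with compactly supported vector field can be enlarged by $q\ge2$ variables so that every consistent explicit Runge–Kutta scheme has order $q$, on arbitrary grids over any finite horizon. The enlarged model depends on neither the scheme nor the step sizes. For such a periodic system of dimension $d$, counting the phase, the least dimension of a bounded latent model that gives Euler order $q$ in this sense is exactly $d+q-1$.

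## 1 Introduction

Repeated simulation of a time-dependent PDE is expensive for two reasons: the full order model (FOM) has many unknowns, and it must be advanced through many time steps. Reduced order models (ROMs) address the first cost by replacing the state with a few latent coordinates. In a widely used architecture, an autoencoder supplies these coordinates and a neural ODE supplies their evolution [2, 3]. The second cost is then governed by the integrator used in the latent space.

Farenga, Fresca, Brivio and Manzoni [1] formalize this architecture as a latent dynamics model. They aim at models that do not depend on the training step, accept irregular grids, and extrapolate beyond the training horizon. Their analysis rests on the estimate [1, Section 3.2]

$$\|u(t_i)-\tilde u^i\|\le C_1+C_2\,\Delta t^{\,p},\tag{1.1}$$

where $u$ is the FOM solution, $\tilde u^i$ is the decoded numerical solution, $C_1$ is the error of the time-continuous model, and $p$ is the order of the latent Runge–Kutta (RK) scheme. The second term is the latent error multiplied by the Lipschitz constant of the decoder.

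A decoder may, however, ignore some directions, and the error of the integrator may lie in those directions. In the extreme case, the latent state consists of the initial datum and a clock, and the decoder is the solution map. Every scheme is then exact. But the latent state escapes to infinity and the decoder has to store the entire future, which defeats extrapolation in time. We ask how much the exponent in (1.1) can be raised when latent trajectories stay bounded, and how many latent variables this costs.

### 1.1 Contributions

All models below are $C^\infty$. Orders of convergence are *robust*: they must hold on an open set of latent states, as in Definition 2.1. We prove the following results.

- **An order barrier (Theorem 3.3).** Suppose that a bounded latent trajectory with at most $k$ hidden directions is decoded into a curve of infinite length. Then Euler has order at most $k+1$. For autonomous polynomial latent fields we also bound the order of every explicit RK scheme.
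- **A matching construction (Theorem 4.1).** For a bounded family of solutions of an autonomous or time-periodic system, $q$ additional variables give all consistent explicit RK schemes order $q$ on arbitrary grids over finite horizons. The number of additional variables does not depend on the dimension of the system.
- **The cost of order $q$ (Corollary 4.2).** For the periodically forced systems of Section 4, with a $d$-dimensional solution manifold, Euler needs exactly $d+q-1$ latent variables. For the autonomous ones with a solution of infinite length, it needs $d+q-1$ or $d+q$.

Section 2 sets up the problem, Section 3 proves the barrier, and Section 4 gives the construction. Section 5 works out an example and Section 6 concludes. One lemma is proved in Appendix A.

### 1.2 Literature review

**Solver dependence of neural ODEs.** Trained neural ODEs can lose accuracy when the solver or the step is changed [4, 5]. Zhu et al. [6] explain this through inverse modified equations. Farenga and Manzoni [7] recently proved a continuous-time approximation result by splitting the error as in (1.1). In these analyses, the exponent of $\Delta t$ is the classical order of the scheme.

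**Raising the order.** Processing [8], modified vector fields [9] and hypersolvers [10] improve a given scheme through corrections that depend explicitly on the step size. Nordsieck's methods [11] store a number of variables proportional to $qd$. The closest work to our question is by Tagg, Frandsen and Ning [12]. They train a higher-dimensional lift and observe experimentally that Euler becomes more efficient as the latent dimension grows. Our construction uses Koopman's linear description of a flow [13]. We know of no earlier theorem relating the decoded order to the latent dimension.

**Exact schemes and ruled manifolds.** Rivertz [14] classifies the scalar equations that the improved Euler method solves exactly. Landsberg [15], extending the Monge–Cayley–Salmon theorem, shows that a manifold having lines of sufficiently high contact at every point is ruled by lines. Uljarević [16] treats polynomial curves. The first step of our barrier, that excess order implies exactness, is an analogue of these results. The main work is to exclude exactness. For this we adapt the maximal-rank argument of Sussmann's orbit theorem [17], the propagation of vanishing orders along chains of rational curves used by Nadel [18], and a curve selection in the manner of Kurdyka [19].

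## 2 Towards a solver-independent ROM approximation

### 2.1 Problem formulation

We fix the parameter of the FOM and omit it from the notation. An LDM consists of an encoder $\Psi$, a latent field $f:\mathbb R\times\mathbb R^n\to\mathbb R^n$ and a decoder $\Psi':\mathbb R^n\to\mathbb R^{N_h}$. As in [1], the prime is part of the name. The model approximates the FOM solution $u$ by

$$\tilde u(t)=\Psi'(z(t)),\qquad \dot z=f(t,z),\qquad z(t_0)=\Psi(u(t_0)).$$

We call the LDM *smooth* if $f$ and $\Psi'$ are $C^\infty$, and $f(t,0)$ and $D_zf$ are bounded.

Write $x=(t,z)$ and $g(x)=(1,f(t,z))$, and let $\varphi_{T,t}$ be the latent flow from time $t$ to time $T$. The output at time $T$ predicted from $x$ is

$$\Pi_T(x)=\Psi'(\varphi_{T,t}(z)).$$

It is constant along trajectories, so $D\Pi_T\,g=0$.

By a *scheme* we mean an explicit RK method with coefficients $a_{ij}$, nodes $c_i=\sum_ja_{ij}$, and weights satisfying $\sum_ib_i=1$. A step of size $\tau$ is a map

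$$S_\tau(t,z)=\big(t+\tau,\ z+\tau\Phi(t,z,\tau)\big).$$

The increment $\Phi$ is smooth, and it is uniformly Lipschitz in $z$ for $|\tau|\le1$. We can therefore fix $\tau_0>0$, with $\tau_0\sup\|D_zf\|<1$, such that $S_\tau$ is a diffeomorphism of $\mathbb R^{1+n}$ for $|\tau|<\tau_0$.

### 2.2 Robust order of convergence

The stability analysis in [1] perturbs both the initial datum and the latent evolution. We require the order of convergence to survive perturbations of the latent state as well.

**Definition 2.1 (Robust order).** Let $\Omega\subset\mathbb R^{1+n}$ be open and forward invariant under $\dot x=g(x)$. For $x=(t,z)\in\Omega$ and $T>t$, let $z^N$ be the latent state after $N$ steps of size $\Delta t=(T-t)/N$ from $x$, and put

$$e_N(x,T)=\Psi'(z^N)-\Psi'(\varphi_{T,t}(z)).$$

The scheme has *robust order* $q\in\mathbb N$ on $\Omega$ if $e_N(x,T)=O(\Delta t^q)$ for every such pair $(x,T)$.

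Thus $e_N$ is the error bounded by $C_2\Delta t^p$ in (1.1). The constants may depend on $(x,T)$, and nothing is assumed about $C_1$.

**Remark 2.2.** Robust order also follows from accuracy on irregular grids. Suppose that the error is $O(\Delta t^q)$ on all grids with largest step $\Delta t$, for every horizon and every initial state in an open set $U_0$ at time $t_0$. Take $N$ equal steps on $[t,T]$ and let the steps on $[t_0,t]$ tend to zero. This gives robust order $q$ on $\{(t,\varphi_{t,t_0}(z)):t>t_0,\ z\in U_0\}$.

**Definition 2.3 (Hidden directions).** The space of hidden directions at $x=(t,z)$ is

$$\mathcal N(x)=\{(0,\zeta):\ D_z\Pi_T(x)\,\zeta=0\ \text{ for all }T\ge t\}.$$

Taking $T=t$ gives

$$\dim\mathcal N(x)\le n-\operatorname{rank}D\Psi'(z).\tag{2.1}$$

The set where $\dim\mathcal N\le k$ is open. Indeed, at such a point finitely many matrices $D_z\Pi_{t+s_i}(t,z)$, with $s_i\ge0$, have joint rank at least $n-k$, and this persists nearby.

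## 3 Limits of the discrete latent dynamics

### 3.1 Order conditions

Define

$$\beta(x,\tau)=DS_\tau(x)^{-1}\,\partial_\tau S_\tau(x),$$

and let $\beta_j(x)$ be its Taylor coefficients at $\tau=0$. Then $\beta_0=g$, and the other coefficients have zero time component. For Euler, $S_\tau(x)=x+\tau g(x)$, so

$$\beta_j=(-Dg)^jg=(-1)^j\big(0,\ (D_zf)^{j-1}(\partial_tf+D_zf\,f)\big),\qquad j\ge1,\tag{3.1}$$

and the series $\sum_j\tau^j\beta_j$ converges to $\beta$ for $|\tau|<\tau_0$.

**Proposition 3.1.** *For a smooth LDM, a scheme has robust order $q$ on $\Omega$ if and only if $\beta_1(x),\dots,\beta_{q-1}(x)\in\mathcal N(x)$ for all $x\in\Omega$. In that case, with $x(s)=(s,\varphi_{s,t}(z))$,*

$$e_N(x,T)=\frac{\Delta t^q}{q+1}\int_t^T(D\Pi_T\,\beta_q)(x(s))\,ds+O(\Delta t^{q+1}).\tag{3.2}$$

*Proof.* For $0<\tau<\tau_0$, join $S_\tau x$ to $x$ by the curve

$$y(s)=S_s^{-1}(S_\tau x),\qquad 0\le s\le\tau.\tag{3.3}$$

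Its time component lies in $[t,t+\tau]$. Differentiating $S_s(y(s))=S_\tau x$ gives $\dot y(s)=-\beta(y(s),s)$. Hence

$$\Pi_T(S_\tau x)-\Pi_T(x)=\int_0^\tau D\Pi_T(y(s))\,\beta(y(s),s)\,ds.\tag{3.4}$$

Assume the conditions on $\beta_1,\dots,\beta_{q-1}$, and let $x^i$ be the numerical state at time $t_i$. The states $x^i$ and the curves (3.3) between them stay within $O(\Delta t)$ of the exact trajectory. For large $N$ they therefore lie in a fixed compact subset of $\Omega$, at times not exceeding $T$. Taylor expansion of $\beta$ in (3.4) yields

$$\Pi_T(x^{i+1})-\Pi_T(x^i)=\frac{\Delta t^{q+1}}{q+1}(D\Pi_T\,\beta_q)(x(t_i))+O(\Delta t^{q+2}).$$

Since $e_N=\Pi_T(x^N)-\Pi_T(x^0)$, summation proves (3.2), and hence order $q$.

Conversely, assume order $q$. Let $1\le j<q$, and suppose inductively that $\beta_1,\dots,\beta_{j-1}\in\mathcal N$ on $\Omega$. Formula (3.2), with $j$ in place of $q$, shows that $\int_t^T(D\Pi_T\beta_j)(x(s))\,ds=0$ for all $(x,T)$. Move the starting point forward along its trajectory and differentiate. This gives $D\Pi_T(x)\beta_j(x)=0$ for $T>t$, and by continuity for $T=t$. ∎

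### 3.2 Chains of steps

We next describe the states that can be reached by varying the step sizes. Let $\mathcal A\subset\mathbb R^{1+n}\times(0,\tau_0)$ be open. A *move* goes from $x$ to $S_\tau x$, or from $S_\tau x$ back to $x$, where $(x,\tau)\in\mathcal A$. A *chain* is a finite sequence of consecutive moves. Although $f$ is merely smooth, chains satisfy algebraic constraints.

**Lemma 3.2.** *Suppose that, for every $(x,\tau)\in\mathcal A$, the map $s\mapsto S_s(x)$ is a polynomial of degree at most $\delta$ on $(-\tau_0,\tau_0)$. Let $x_0$ be the starting point of some move. Then there are $m\ge1$, a real algebraic set $V$ of dimension $m$, a ball $B\subset\mathbb R^m$ centered at $0$, and an immersion $\iota:B\to\mathbb R^{1+n}$ with $\iota(0)=x_0$, such that:*

1. *$V$ contains the endpoint of every chain from $x_0$;*
2. *each $\iota(\sigma)$ is the endpoint of a chain $c_\sigma$ from $x_0$, and the chains $c_\sigma$, $\sigma\in B$, lie in a common bounded set.*

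The proof is in Appendix A.

### 3.3 The order barrier

**Theorem 3.3.** *Consider a smooth LDM and a latent trajectory $z(t)$, $t\ge t_0$, such that*

$$\sup_{t\ge t_0}\|z(t)\|<R<\infty,\qquad\int_{t_0}^\infty\|\dot{\tilde u}(t)\|\,dt=\infty,\qquad\tilde u=\Psi'(z).$$

*Let a scheme have robust order $q$ on an open forward invariant set $\Omega$ containing the graph of $z$.*

*(a) If the scheme is forward Euler and $\dim\mathcal N(t,z(t))\le k$ for all $t\ge t_0$, then*

$$q\le k+1.$$

*Moreover, for some $x\in\Omega$, some $T$ and some $c>0$, one has $\|e_N(x,T)\|\ge c\,\Delta t^{k+1}$ for all large $N$.*

*(b) If the scheme has $r$ stages, and on $\|z\|<2R$ the field $f$ is independent of $t$ and polynomial of degree at most $\ell\ge1$, then*

$$q\le n\,(1+\ell+\dots+\ell^{r-1}).$$

We use four standard facts of semialgebraic geometry [20, 21].

- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.
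- **(S2)** A semialgebraic set $V$ of dimension $m$ has a relatively open semialgebraic subset $V_{\rm reg}$ that is a smooth $m$-dimensional submanifold, with $\dim(V\setminus V_{\rm reg})<m$.
- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S4)** A semialgebraic function of $t$ on a half-line is $C^1$ and monotone for large $t$.

*Proof.* Put $\delta=1$ in case (a), and $\delta=1+\ell+\dots+\ell^{r-1}$ in case (b). In case (b), decrease $\tau_0$ so that all stages starting in $\|z\|<R$ stay in $\|z\|<2R$. In both cases, induction over the stages shows that $S_\tau(x)$ is a polynomial in $\tau$ of degree at most $\delta$ when $\|z\|<R$. The argument has four parts. In the first three we assume that $q$ exceeds the stated bound.

(i) *Excess order implies exactness.* Let $\Omega'$ consist of the points of $\Omega$ with $\|z\|<R$ and, in case (a), with $\dim\mathcal N\le k$. This set is open and contains the graph of $z$. We claim that

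$$D\Pi_T(x)\,\beta(x,\tau)=0\qquad\text{for }x\in\Omega',\ T\ge t,\ |\tau|<\tau_0.\tag{3.5}$$

In case (a), Proposition 3.1 places $\beta_1(x),\dots,\beta_{k+1}(x)$ in $\mathcal N(x)$. One of these vectors therefore lies in the span of its predecessors. By (3.1), that span is invariant under $Dg(x)$. It thus contains every $\beta_j(x)$ with $j\ge1$, and summing the series gives (3.5).

In case (b), write $S_\tau(t,z)=(t+\tau,Z(z,\tau))$. Then

$$\det(D_zZ)\,(\beta-g)=\big(0,\ \operatorname{adj}(D_zZ)\,\partial_\tau Z-\det(D_zZ)\,f\big)$$

is a polynomial in $\tau$ of degree at most $n\delta$. By Proposition 3.1, its image under $D\Pi_T(x)$ is $O(\tau^{n\delta+1})$. That image is therefore zero, which proves (3.5).

Let $\mathcal A$ be the set of pairs $(x,\tau)$, with $0<\tau<\tau_0$, whose curve (3.3) lies in $\Omega'$. This set is open. By (3.4) and (3.5),

$$\Pi_T(S_\tau x)=\Pi_T(x)\qquad\text{for }(x,\tau)\in\mathcal A,\ T\ge t+\tau.\tag{3.6}$$

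(ii) *A constraint on an algebraic set.* Apply Lemma 3.2 at $x_0=(t_0,z(t_0))$. Let $T_1$ bound the times visited by the chains $c_\sigma$, and fix $t>T_1$.

Sufficiently fine uniform steps from $x_0$ to time $t$ form a chain, because they stay close to the graph of $z$. Let $S_c$ be their composition. For a small ball $B'\subset B$ centered at $0$, the same steps form a chain from each $\iota(\sigma)$ with $\sigma\in B'$. After shrinking $B'$, the set

$$\Sigma=S_c(\iota(B'))$$

is an embedded $m$-dimensional submanifold contained in $V\cap\{\|z\|<R\}$, and all its times exceed $T_1$.

Every $(t',z')\in\Sigma$ is reached from $x_0$ by a chain whose times never exceed $t'$. Applying (3.6) with $T=t'$ to each move gives

$$\Psi'(z')=\Pi_{t'}(t',z')=\Pi_{t'}(x_0)=\tilde u(t')\qquad\text{on }\Sigma.\tag{3.7}$$

By (S2), $\Sigma\cap V_{\rm reg}$ is dense in $\Sigma$, and at its points the two manifolds have the same tangent space. Put $L=\sup_{\|z\|\le R}\|D\Psi'(z)\|$. Differentiating (3.7) at such a point $x'=(t',z')$ gives

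$$\|\dot{\tilde u}(t')\|\le L\|\zeta\|\qquad\text{whenever }(1,\zeta)\in T_{x'}V_{\rm reg}.\tag{3.8}$$

Since $t>T_1$ was arbitrary, the times of these points are dense in $(T_1,\infty)$.

(iii) *Finiteness of the length.* Let $M=\sup_{t\ge t_0}\|\dot z(t)\|$, which is finite. On $V'=V_{\rm reg}\cap\{\|z\|<R\}$ define

$$\rho(x)=\min\Big\{M,\ \inf\{\|\zeta\|:(1,\zeta)\in T_xV_{\rm reg}\}\Big\},\qquad\bar\rho(t)=\sup_{(t,z)\in V'}\rho(t,z),$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Both functions are semialgebraic by (S1).

By (3.8) and the bound $\|\dot{\tilde u}\|\le LM$, we have $\|\dot{\tilde u}\|\le L\bar\rho$ on a dense subset of $(T_1,\infty)$. By (S4), this holds for all large $t$. Since $\tilde u$ has infinite length and $\bar\rho$ is eventually monotone, $\bar\rho$ is eventually positive.

By (S3) there is a semialgebraic curve $(t,w(t))\in V'$, defined for large $t$, on which $\rho\ge\bar\rho/2$. By (S4), the components of $w$ are $C^1$ and monotone beyond some time $T_2$, which we take large enough for all the preceding statements. The vector $(1,\dot w)$ is tangent to $V_{\rm reg}$, so $\|\dot w\|\ge\bar\rho/2$. Consequently,

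$$\int_{T_2}^\infty\|\dot{\tilde u}\|\,dt\le2L\int_{T_2}^\infty\|\dot w\|\,dt\le4nLR.$$

This contradicts the hypothesis and proves both bounds on $q$.

(iv) *Final error bound.* In case (a), let $q_*\le k+1$ be the largest robust order on $\Omega$. The integral in (3.2), with $q=q_*$, is nonzero for some $(x,T)$, since otherwise the order would be $q_*+1$. This gives the lower bound on $e_N$. ∎

**Remark 3.4.** The length hypothesis holds whenever $\tilde u(t)$ has no limit. It cannot be dropped, as $f=0$ shows. Boundedness cannot be dropped either, because of the clock model of Section 1. By (2.1), a decoder of rank at least $d$ along the trajectory gives $q\le n-d+1$ in case (a). In particular, if the decoder is an immersion, the exponent $p=1$ in (1.1) cannot be improved for any model satisfying the hypotheses.

## 4 Order-optimal LDMs

### 4.1 Construction

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $X=\mathbb T\times\mathbb R^{n_0}$, with $n_0\ge0$. For $y=(\vartheta,v)\in X$, consider

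$$\dot\vartheta=1,\qquad\dot v=F(\vartheta,v),\qquad\tilde u=\Gamma(\vartheta,v),\tag{4.1}$$

where $F$ and $\Gamma$ are smooth and $F$ has compact support. Denote the flow by $\chi_t$ and its generator by $\mathcal L=\partial_\vartheta+F\cdot\nabla_v$.

After a cutoff and a rescaling of time, (4.1) covers any bounded family of trajectories of a smooth autonomous or time-periodic LDM. Parameters can be carried as constant components of $v$. They must then be supplied to the encoder, an option mentioned in [1, Section 3.3].

**Theorem 4.1.** *For every $q\ge2$ there are an autonomous smooth LDM of dimension $n=n_0+q$, an invariant open set $U\subset\mathbb R^n$ in which every trajectory is bounded, and a smooth encoder $E:X\to U$, with the following properties.*

*(a) The output is unchanged: $\Psi'(\varphi_{t,0}(E(y)))=\Gamma(\chi_ty)$ for all $y$ and $t$.*

*(b) For every scheme, every compact $\mathcal K\subset U$ and every $T>0$, there are $C,\Delta t^*>0$ such that*

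$$\max_i\|\Psi'(z^i)-\Psi'(\varphi_{t_i,0}(z^0))\|\le C\,\Delta t^q$$

*for all $z^0\in\mathcal K$ and all grids of $[0,T]$ with largest step $\Delta t\le\Delta t^*$.*

The idea is to parameterize the latent space by a map $G(y,\xi_2,\dots,\xi_q)$ with $\partial_{\xi_j}G=\mathcal L^jG$. The errors of the scheme up to order $q$ then change only the coordinates $\xi_j$, which the decoder discards.

*Proof.* We proceed in five parts.

(i) *A closed curve with independent derivatives.* We need an injective trigonometric polynomial $\gamma:\mathbb T\to\mathbb R^q$ whose first $q$ derivatives are everywhere independent.

For $q=2m$, take $\gamma=(e^{i\vartheta},\dots,e^{im\vartheta})$. The real components of $\dot\gamma$ form a fundamental system of $\prod_{j\le m}(\partial^2+j^2)$, so their Wronskian does not vanish.

For $q=2m+1$, we use the classical device of bending a helix around a large circle. For an integer $M\ge2$, set

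$$\gamma=\big((M+\cos M\vartheta)e^{i\vartheta},\ \sin M\vartheta,\ e^{2iM\vartheta},\dots,e^{imM\vartheta}\big).$$

The first component makes $\gamma$ injective. With $s=M\vartheta$ and $1\le j\le q$,

$$e^{-is/M}\,\partial_s^j\big[(M+\cos s)e^{is/M}\big]=\partial_s^j(\cos s+is)+O(1/M)$$

uniformly in $s$. Up to a rotation, the matrix of $s$-derivatives of $\gamma$ thus tends uniformly to that of the helix $(\cos s,s,\sin s,e^{2is},\dots,e^{ims})$. The latter matrix is bounded. Its determinant is a Wronskian for $\partial\prod_{j\le m}(\partial^2+j^2)$, and hence a nonzero constant. Any sufficiently large $M$ therefore works.

Write the $\mathbb R^q$-valued curve as a finite sum $\gamma=\sum_\omega\gamma_\omega e^{i\omega\vartheta}$. For $\xi=(\xi_2,\dots,\xi_q)$, define

$$W(\vartheta,\xi)=\sum_\omega\gamma_\omega\exp\Big(i\omega\vartheta+\sum_{j=2}^q\xi_j(i\omega)^j\Big)\in\mathbb R^q.$$

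Then $\partial_{\xi_j}W=\mathcal L^jW$. On the compact set $\mathbb T\times\{0\}$, the map $W$ is injective and has invertible derivative. For small $\epsilon>0$ it is therefore a diffeomorphism from $\mathbb T\times\Xi$ onto a bounded open set, where

$$\Xi=\{\xi:\ |\xi_j|<\epsilon^j,\ 2\le j\le q\}.$$

(ii) *Averaging along trajectories.* For $\eta\in[-1,1]^{q-1}$, put

$$a_\eta(\lambda)=\sum_{j=2}^q\eta_j\lambda^j-\lambda^{4q},\qquad\kappa_\eta(s)=\frac1{2\pi}\int_{\mathbb R}e^{a_\eta(i\omega)-i\omega s}\,d\omega.$$

The kernel $\kappa_\eta$ is real, has integral $1$, and satisfies $\partial_{\eta_j}\kappa_\eta=(-\partial_s)^j\kappa_\eta$.

In each vertical strip, $\operatorname{Re}a_\eta(c+i\omega)=-\omega^{4q}+O(1+|\omega|^{4q-1})$. We may therefore shift the contour to any vertical line. It follows that $\kappa_\eta$ and each of its derivatives in $(s,\eta)$ are $O(e^{-c|s|})$ for every $c>0$, uniformly in $\eta$.

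Let $v_s(y)$ be the $v$-component of $\chi_sy$, and define on $X\times\Xi$

$$Y(y,\xi)=\int_{\mathbb R}\kappa_\eta(s)\,v_{\epsilon s}(y)\,ds,\qquad\eta_j=\xi_j/\epsilon^j.$$

Every derivative of $F$ is bounded, so each derivative of $v_s(y)$ grows at most exponentially in $|s|$. Hence $Y$ is smooth. Since $\partial_sv_{\epsilon s}=\epsilon\mathcal Lv_{\epsilon s}$, integration by parts gives $\partial_{\xi_j}Y=\mathcal L^jY$.

With $\Lambda=\sup\|D_vF\|$, we also have

$$\|D_vY-I\|\le\int_{\mathbb R}|\kappa_\eta(s)|\,(e^{\Lambda\epsilon|s|}-1)\,ds\le\tfrac12$$

for small $\epsilon$. Thus $v\mapsto Y(\vartheta,v,\xi)$ is a diffeomorphism of $\mathbb R^{n_0}$. It is the identity for large $\|v\|$.

(iii) *Definition of the model.* The map $G=(W,Y)$ is a diffeomorphism from $X\times\Xi$ onto $W(\mathbb T\times\Xi)\times\mathbb R^{n_0}$, and

$$\partial_{\xi_j}G=\mathcal L^jG,\qquad2\le j\le q.\tag{4.2}$$

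Define

$$f\circ G=\mathcal LG,\qquad\Psi'(G(y,\xi))=\Gamma(y),\qquad E(y)=G(y,0),\qquad U=G(X\times\tfrac12\Xi).$$

Extend $f$ and $\Psi'$ to $\mathbb R^n$ by a cutoff in the first $q$ coordinates that equals $1$ on $U$. The first $q$ components of $f$ then depend only on those coordinates and have compact support in them. The other components have compact support in $\mathbb R^n$. The LDM is therefore smooth in the sense of Section 2.1.

On $U$ the flow is $G(y,\xi)\mapsto G(\chi_ty,\xi)$. The trajectories of $\chi$ are bounded because $F$ has compact support. This proves invariance, boundedness and (a).

(iv) *One step of the scheme.* The remainders below are uniform on compact subsets of $X\times\frac12\Xi$. For a real polynomial $P$ with $P(0)=1$, write $\log P(\lambda)=\sum_{j\ge1}\alpha_j\lambda^j$ and set

$$\Theta_P(y,\xi)=\big(\chi_{\alpha_1\tau}y,\ (\xi_j+\alpha_j\tau^j)_{j=2}^q\big).$$

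Both $H=G$ and $H=\mathcal LG$ satisfy (4.2). Taylor's formula therefore gives

$$H\circ\Theta_P=\exp\Big(\sum_{j=1}^q\alpha_j\tau^j\mathcal L^j\Big)H+O(\tau^{q+1})=P(\tau\mathcal L)H+O(\tau^{q+1}),\tag{4.3}$$

where the exponential is truncated at degree $q$ in $\tau$. Since $f\circ G=\mathcal LG$ and $f$ is Lipschitz, (4.3) yields the implication

$$Z=P(\tau\mathcal L)G+O(\tau^{q+1})\quad\Longrightarrow\quad f(Z)=\mathcal LP(\tau\mathcal L)G+O(\tau^{q+1}).$$

By induction, the $i$-th stage of a step from $G(y,\xi)$ equals $P_i(\tau\mathcal L)G+O(\tau^{q+1})$, where $P_i=1+\lambda\sum_{j<i}a_{ij}P_j$. The result of the step equals $P_*(\tau\mathcal L)G+O(\tau^{q+1})$, where $P_*=1+\lambda\sum_ib_iP_i$ is the stability polynomial.

For $P_*$ we have $\alpha_1=\sum_ib_i=1$. Use (4.3) once more and apply $G^{-1}$. In the coordinates $(y,\xi)$, the step reads

$$y\mapsto\chi_\tau y+O(\tau^{q+1}),\qquad\xi\mapsto\xi+O(\tau^2).\tag{4.4}$$

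(v) *Final error bound.* Choose a compact neighborhood, in $X\times\frac12\Xi$, of the exact trajectories from $G^{-1}(\mathcal K)$ over $[0,T]$. While the numerical states remain in it, (4.4) and the Lipschitz continuity of $\chi_t$ for $0\le t\le T$ give

$$\|\xi^i-\xi^0\|\le C\sum_j\tau_j^2\le CT\Delta t,\qquad\operatorname{dist}(y^i,\chi_{t_i}y^0)\le C\sum_j\tau_j^{q+1}\le CT\Delta t^q.$$

Here $\tau_j$ are the step sizes. For small $\Delta t$, induction shows that the states never leave the neighborhood. Since $\Psi'(z^i)=\Gamma(y^i)$, this proves (b). ∎

### 4.2 Minimal latent dimension

Let the FOM define a smooth flow on an embedded $d$-dimensional solution manifold $\mathcal S\subset\mathbb R^{N_h}$. Consider the smooth LDMs, with smooth encoder on $\mathcal S$, that reproduce every solution in $\mathcal S$ for all $t\ge0$ through a bounded latent trajectory. Let $n_q$ be the least dimension of such a model for which Euler has robust order $q$ on an open forward invariant set containing the graphs of these trajectories.

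**Corollary 4.2.** *Let $q\ge2$.*

*(a) If the flow is smoothly conjugate to that of (4.1) with $n_0=d-1$, then*

$$n_q=d+q-1.$$

*(b) If it is smoothly conjugate to the flow of a compactly supported smooth vector field on $\mathbb R^d$, and some solution has infinite length on $t\ge0$, then $d+q-1\le n_q\le d+q$.*

*The same statements hold if order $q$ is required of all schemes simultaneously.*

*Proof.* The map $\Psi'\circ\varphi_{t,0}\circ\Psi$ is the time-$t$ map on $\mathcal S$ and has rank $d$. Hence $D\Psi'$ has rank at least $d$ along the latent trajectories. In case (a), every solution stays in a compact set without equilibria, so it has infinite length. In both cases, (2.1) and Theorem 3.3(a) give $q\le n-d+1$.

The upper bounds follow from Theorem 4.1, with $\Gamma$ the conjugacy. In case (b), take $n_0=d$, let $F$ and $\Gamma$ be independent of $\vartheta$, and encode at phase $0$. ∎

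**Remark 4.3 (Learnable setting).** Replace the maps of Theorem 4.1 by networks that are uniformly $\varepsilon$-close to them on a sufficiently large compact set. Each increment changes by $O(\varepsilon)$, so the zero-stability argument of [1, Section 3.2] gives an error $O(\varepsilon+\Delta t^q)$. Steps of size $\varepsilon^{1/q}$ then suffice for accuracy $O(\varepsilon)$, with one evaluation of the latent field per step. We do not estimate the size of these networks.

## 5 An explicit test case

Consider the rotation $u(t)=e^{it}$, for which $d=1$. Take four real latent variables $(w_1,w_2)\in\mathbb C^2$, with

$$\dot w_1=iw_1,\qquad\dot w_2=2iw_2,\qquad\Psi'=e^{i\theta},\qquad\theta=\arg w_1-\tfrac16\operatorname{Arg}(w_2/w_1^2).$$

The decoder is smooth near the orbit $(e^{it},e^{2it})$, and we cut it off elsewhere. A step multiplies $w_j$ by $P_*(ij\tau)$. With $\log P_*=\sum_j\alpha_j\lambda^j$, it advances $\theta$ by

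$$\tfrac43\operatorname{Im}\log P_*(i\tau)-\tfrac16\operatorname{Im}\log P_*(2i\tau)=\tau-4\alpha_5\tau^5+O(\tau^7).$$

| Scheme | Exponent in (1.1) | Decoded phase advance | Decoded order |
|---|---|---|---|
| Euler | 1 | $\tau-\frac45\tau^5+O(\tau^7)$ | 4 |
| Ralston's RK2 | 2 | $\tau+\frac15\tau^5+O(\tau^7)$ | 4 |

There are three hidden directions, so Euler attains the barrier. By Corollary 4.2, no smooth model of this rotation with three bounded latent variables gives Euler robust order four.

## 6 Conclusions

The exponent in the convergence estimate of [1] depends on the model as well as on the scheme. For smooth LDMs with a bounded latent trajectory whose output has infinite length, each hidden direction raises the robust order of Euler by at most one. Periodically forced systems attain this bound, through a single model that gives the same order to every explicit RK scheme on arbitrary grids.

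Three questions remain outside these results. For schemes with several stages, our barrier covers only polynomial latent fields, and we do not claim that it is sharp. The barrier requires accuracy on an open set of latent states, so it says nothing about a single unperturbed initial value. Finally, the construction is analytical, and we have not studied whether training finds such models.

## References

1. N. Farenga, S. Fresca, S. Brivio, A. Manzoni. On latent dynamics learning in nonlinear reduced order modeling. arXiv:2408.15183, 2024.
2. R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
3. K. Lee, E. J. Parish. Parameterized neural ordinary differential equations: applications to computational physics problems. *Proc. R. Soc. A* 477, 2021.
4. K. Ott, P. Katiyar, P. Hennig, M. Tiemann. ResNet after all: neural ODEs and their numerical solution. *ICLR*, 2021.
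5. A. S. Krishnapriyan, A. F. Queiruga, N. B. Erichson, M. W. Mahoney. Learning continuous models for continuous physics. arXiv:2202.08494, 2022.
6. A. Zhu, P. Jin, B. Zhu, Y. Tang. On numerical integration in neural ordinary differential equations. *ICML*, 2022.
7. N. Farenga, A. Manzoni. Learning to evolve by matching velocities. arXiv:2611.00448, 2026.
8. J. C. Butcher. The effective order of Runge–Kutta methods. *Lecture Notes in Math.* 109, Springer, 1969.
9. P. Chartier, E. Hairer, G. Vilmart. Numerical integrators based on modified differential equations. *Math. Comp.* 76, 2007.
10. M. Poli, S. Massaroli, A. Yamashita, H. Asama, J. Park. Hypersolvers: toward fast continuous-depth models. *NeurIPS*, 2020.
11. A. Nordsieck. On numerical integration of ordinary differential equations. *Math. Comp.* 16, 1962.
12. A. Tagg, A. Frandsen, A. Ning. Accelerating the simulation of ordinary differential equations through physics-preserving neural networks. arXiv:2605.06980, 2026.
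13. B. O. Koopman. Hamiltonian systems and transformation in Hilbert space. *Proc. Natl. Acad. Sci. USA* 17, 1931.
14. H. J. Rivertz. On those ordinary differential equations that are solved exactly by the improved Euler method. *Arch. Math. (Brno)* 49, 2013.
15. J. M. Landsberg. Is a linear space contained in a variety? On the number of derivatives needed to tell. arXiv:alg-geom/9612019.
16. I. Uljarević. Order of contact and ruled submanifolds. arXiv:1902.10642, 2019.
17. H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180, 1973.
18. A. M. Nadel. The boundedness of degree of Fano varieties with Picard number one. *J. Amer. Math. Soc.* 4, 1991.
19. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
20. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
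21. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A. Additional proofs

### A.1 Proof of Lemma 3.2

A chain $c$ determines a diffeomorphism $S_c$, the composition of the maps $S_\tau^{\pm1}$ of its moves. Since $\mathcal A$ is open, a chain remains a chain when its starting point and step sizes are slightly changed.

(i) *A family of maximal rank.* Among all chains from $x_0$, let $m$ be the largest rank of the derivative of the endpoint with respect to the step sizes. Changing a step size changes the final time, so $m\ge1$.

Take a chain attaining this rank, with $J$ moves, and select $m$ step sizes whose derivatives are independent. Perturb them by $\sigma\in\mathbb R^m$, and then undo the moves in reverse order using the original step sizes. For $\sigma$ in a small ball $B$, this gives a chain $c_\sigma$ with $2J$ moves. Its endpoint $\iota(\sigma)$ defines an immersion with $\iota(0)=x_0$, and property 2 holds.

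For any chain $c$ from $x_0$, the map $\iota_c=S_c\circ\iota$ is an immersion. For small $\sigma$, its value is the endpoint of $c_\sigma$ followed by the moves of $c$.

(ii) *Propagation of vanishing orders.* Fix a polynomial $P$ on $\mathbb R^{1+n}$ of degree at most $K$. Let $\nu(c)\in\{0,1,\dots,\infty\}$ be the order of vanishing of $P\circ\iota_c$ at $0$. We claim that, if $c'$ is $c$ followed by one move, then

$$\nu(c')\ge\nu(c)-K\delta\qquad\text{and}\qquad\nu(c)\ge\nu(c')-K\delta.\tag{A.1}$$

First let the move be forward, with step $\tau$. For small $\sigma$ and $|s|<\tau_0$, set

$$H(\sigma,s)=S_s(\iota_c(\sigma)).$$

This is a polynomial in $s$ of degree at most $\delta$, with coefficients smooth in $\sigma$. For $s$ near $\tau$ it is the endpoint of a chain whose step sizes depend affinely on $(\sigma,s)$, so $\operatorname{rank}DH\le m$. The minors of $DH$ are polynomials in $s$. The rank bound therefore holds for all $|s|<\tau_0$.

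Since $D_\sigma H$ has rank $m$, we have $\partial_sH=D_\sigma H\,\omega$ for a smooth vector $\omega(\sigma,s)$. The function $Q=P\circ H$ thus satisfies

$$\partial_sQ=\omega\cdot\nabla_\sigma Q.\tag{A.2}$$

Suppose that $Q(\cdot,s_0)$ vanishes to order at least $\nu$ at $0$. Repeated use of (A.2) shows that all derivatives of $Q$ in $(\sigma,s)$ of order less than $\nu$ vanish at $(0,s_0)$.

For a multi-index with $|\alpha|<\nu-K\delta$, the polynomial $s\mapsto\partial_\sigma^\alpha Q(0,s)$ has degree at most $K\delta$ and a zero of higher order at $s_0$. It is therefore zero. Hence $Q(\cdot,s_1)$ vanishes to order at least $\nu-K\delta$ at $0$, for every $s_1$. Taking $(s_0,s_1)=(0,\tau)$ and $(\tau,0)$ proves (A.1).

If the move is backward, append the corresponding forward move to $c'$. The resulting chain has the same diffeomorphism as $c$, so the forward case applies.

(iii) *Counting polynomials.* Let $V$ be the smallest real algebraic set containing the endpoints of all chains from $x_0$. Suppose that $P\circ\iota$ vanishes at $0$ to order greater than $2JK\delta$.

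By (A.1), $\nu(c_\sigma)\ge1$ for every $\sigma\in B$, which means that $P(\iota(\sigma))=0$. The empty chain therefore has $\nu=\infty$. By (A.1) again, every chain has $\nu=\infty$, so $P$ vanishes on $V$.

The restriction of $P$ to $V$ is thus determined by the Taylor coefficients of $P\circ\iota$ up to degree $2JK\delta$. Consequently, the polynomials of degree at most $K$, restricted to $V$, form a space of dimension at most

$$\binom{2JK\delta+m}{m}=O(K^m).$$

If $\dim V>m$, some coordinate projection of $V$ to $\mathbb R^{m+1}$ would have nonempty interior. That space would then have dimension at least $\binom{K+m+1}{m+1}$, which is impossible for large $K$. Hence $\dim V\le m$. Equality holds because $\iota(B)\subset V$. ∎
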